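# The price of the composite likelihood in bin-marginal Gaussian clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A huge dataset can be clustered from its one-dimensional histograms alone, by fitting a diagonal Gaussian mixture to them. The exact likelihood of these counts is impractical, so the bin-marginal method replaces it with a composite likelihood. We ask how much precision this replacement costs, and we determine the exact worst case for the cluster proportions. With two clusters in dimension $D$, the asymptotic variance is multiplied by at most $(5D-1)/(4D)<5/4$, whatever the imbalance, the separation and the grids. This constant is optimal. With three or more clusters there is no universal bound: the worst ratio is exactly $(2-\rho)^2/(4(1-\rho))$, where $\rho$ is the largest fraction of information retained by one axis. A cluster of proportion $\delta$ can cost a factor of order $1/\delta$, even with spherical components, fine grids and the best weighting of the axes. An exponential tilting criterion, computable with essentially the same memory, avoids the loss.

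**Keywords:** Composite likelihood, Asymptotic efficiency, Gaussian mixture models, Binned data, Imbalanced clustering

## 1 Introduction

Very large datasets often contain groups that hold a tiny share of the records. Subsampling tends to miss these groups, while fitting a mixture to all the records may exceed the available memory. Antonazzo et al. (2023) proposed a third option, the *bin-marginal* approach: one histogram per variable is stored, and a diagonal Gaussian mixture is fitted to these histograms.

Their method makes two separate concessions. The first, forced by memory, is to forget how the variables are paired. The second is computational. The exact likelihood of the histograms is a sum over all contingency tables with the given margins, so it is replaced by a *composite likelihood* (Lindsay 1988), which treats the histograms as independent samples. Antonazzo et al. study identifiability for both criteria, but do not compare the two estimators.

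Here we ask what the second concession costs once the first has been made. We call *price* the ratio of the asymptotic variance of the composite estimator to that of the exact one. It is the factor by which the sample must grow to compensate for the change of criterion. We concentrate on the cluster proportions, which are the only parameters shared by the axes and which measure the prevalence of rare groups.

The efficiency of composite likelihoods is usually examined model by model (Cox and Reid 2004; Varin et al. 2011; Xu et al. 2016), and the usual remedy for a loss is to weight their terms (Lindsay et al. 2011). The closest general guarantee is the Kantorovich bound on the inefficiency of least squares (Watson 1955; Bloomfield and Watson 1975). In our setting this bound diverges as the clusters become well separated, which is the case of most interest in clustering. We know of no earlier bound that is uniform in the separation, and of no earlier example of a large loss in this model.

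The answer depends on the number of clusters. For two clusters, we replace the diverging bound with the optimal constant $(5D-1)/(4D)$, so the composite estimator of the proportion is always more than 80% efficient. For three or more, we prove that binned Gaussian mixtures approach the Kantorovich bound, for every vector of distinct proportions and every $D\ge2$. We also show that a tiny cluster can cause a loss which no weighting repairs.

The asymptotic theory needed to pose the question follows known lines. Local equivalence between the exact likelihood of a sum and its saddlepoint approximations was established by Goodman (2022), and the Gaussian limit of aggregated counts was studied by Liu et al. (2014). We give a direct proof for our model, which also yields global consistency without a compactness assumption.

Section 2 introduces the two estimators and their variances. Section 3 contains the main results. Section 4 explains how to avoid the loss, and Section 5 concludes. All proofs are in Appendix A.

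## 2 Bin-marginal mixtures and their two likelihoods

### 2.1 Model and estimators

Let $K,D\ge2$. Each of $n$ independent observations has a hidden label $Z$, with $P(Z=k)=\pi_k>0$ for $k=1,\dots,K$. Given $Z=k$, its coordinates $X_1,\dots,X_D$ are independent and $X_d\sim N(\mu_{kd},\sigma^2_{kd})$. We write $\boldsymbol\theta_d$ for the $2K$ means and variances of axis $d$, and $\boldsymbol\psi=(\boldsymbol\pi,\boldsymbol\theta_1,\dots,\boldsymbol\theta_D)$.

A fixed grid $G_d$ of $R_d$ cut points divides axis $d$ into $R_d+1$ bins. Let $Y_d$ be the bin containing $X_d$, and put
$$p_{kd}(b)=P(Y_d=b\mid Z=k),\qquad p_d(b)=\sum_k\pi_kp_{kd}(b).$$
The data are the *marginal counts* $\boldsymbol m=(\boldsymbol m_1,\dots,\boldsymbol m_D)$, where $m_{db}$ is the number of observations with $Y_d=b$.

A *configuration* is a true parameter together with $D$ grids. We call it *admissible* if:

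1. $\pi_1>\dots>\pi_K$;
2. on each axis, the $K$ pairs $(\mu_{kd},\sigma_{kd}^2)$ are distinct;
3. $R_d\ge4K-2$ for every $d$.

Up to the order of the labels, these are the hypotheses of Proposition 3 of Antonazzo et al. (2023).

The exact log-likelihood and the composite log-likelihood with weights $w_d>0$ are
$$\ell_m(\boldsymbol\psi)=\log P_{\boldsymbol\psi}(\boldsymbol m),\qquad \tilde\ell_w(\boldsymbol\psi)=\sum_dw_d\sum_bm_{db}\log p_d(b).$$
The estimators $\hat{\boldsymbol\psi}_{\rm ML}$ and $\hat{\boldsymbol\psi}_w$ maximize them, up to $o_P(1)$, over all $K$-component diagonal mixtures. Labels are sorted by decreasing estimated proportion. The subscript CL refers to equal weights, which is the choice of Antonazzo et al.

### 2.2 Information carried by one axis

Consider the Euclidean space
$$H=\Big\{a\in\mathbb R^K:\sum_k\pi_ka_k=0\Big\},\qquad\langle a,h\rangle=\sum_k\pi_ka_kh_k .$$
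A vector $h\in H$ describes the perturbation $\pi_k(1+th_k)$ of the true proportions. A vector $a\in H$ describes the estimation error $\sum_ka_k\hat\pi_k$. For instance, $\hat\pi_k-\pi_k$ corresponds to $a=\mathbf 1_k-\pi_k$, where $\mathbf 1_k$ is the indicator of class $k$. If the labels were observed, the asymptotic variance would be $\|a\|^2$, which here equals $\pi_k(1-\pi_k)$.

Let $\mathcal L_d$ be the space of centred functions of $Y_d$, with the $L^2$ inner product. The score of axis $d$ in the direction $h$ is $T_dh=\mathbb E[h_Z\mid Y_d]$, and the adjoint map is $T_d^*g=\mathbb E[g(Y_d)\mid Z]$. Let $\mathcal N_d\subset\mathcal L_d$ be the span of the scores of $\boldsymbol\theta_d$, and let $U_dh$ be the component of $T_dh$ orthogonal to $\mathcal N_d$. We define the *relative information* of axis $d$ by
$$J_d=U_d^*U_d=T_d^*U_d .$$
It is the fraction of the information on the proportions that remains when the labels are replaced by histogram $d$, with means and variances unknown.

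In an admissible configuration, $0\prec J_d\prec I$. The first inequality follows from Proposition A.2. The second holds because all $p_{kd}(b)$ are positive, so no nonconstant function of $Z$ is a function of $Y_d$.

### 2.3 Asymptotic variances

For $h_1,\dots,h_D\in H$, put
$$\mathcal V(h_1,\dots,h_D)=\Big\|\sum_dJ_dh_d\Big\|^2+\sum_d\langle h_d,(J_d-J_d^2)h_d\rangle .\tag{1}$$

**Proposition 1 (Variances of the two estimators).** *In an admissible configuration, $\hat{\boldsymbol\psi}_{\rm ML}$ and $\hat{\boldsymbol\psi}_w$ are consistent and asymptotically normal. For $a\in H$, the asymptotic variances of $\sqrt n\sum_ka_k\hat\pi_k$ are*
$$v_w(a)=\mathcal V(w_1h,\dots,w_Dh),\qquad h=\Big(\sum_dw_dJ_d\Big)^{-1}a,\tag{2}$$
$$v_{\rm ML}(a)=\min\Big\{\mathcal V(h_1,\dots,h_D):\sum_dJ_dh_d=a\Big\}.\tag{3}$$
*The minimum equals $\|a\|^2+\langle a,(\sum_dJ_d(I-J_d)^{-1})^{-1}a\rangle$. No regular estimator based on $\boldsymbol m$ has a smaller asymptotic variance.*

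These formulas have a simple reading. Each axis provides its own estimate of the proportions, whose error has two parts. One is the fluctuation of the actual cluster sizes, which has covariance $I$ and is common to all axes. The other is specific to the axis and has covariance $J_d^{-1}-I$. The composite likelihood weights an axis by the inverse of its total covariance, whereas the exact likelihood uses only the specific part.

## 3 Price of the composite likelihood

In this section we study the price $v_{\rm CL}(a)/v_{\rm ML}(a)$, which is at least 1. We write $v(\pi_k)$ for $v(\mathbf 1_k-\pi_k)$.

### 3.1 Two clusters

When $K=2$, the space $H$ is a line and each $J_d$ is a number in $(0,1)$.

**Proposition 2 (Two clusters).** *If $K=2$, every admissible configuration satisfies*
$$v_{\rm CL}(\pi_2)-v_{\rm ML}(\pi_2)\le\frac{D-1}{4D}\,\pi_1\pi_2\,\max_dJ_d .$$
*For every $D\ge2$ and all proportions $\pi_1>\pi_2$,*
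$$\sup\frac{v_{\rm CL}(\pi_2)}{v_{\rm ML}(\pi_2)}=\frac{5D-1}{4D},$$
*where the supremum is over the admissible means, variances and grids.*

The worst case has one perfectly separated axis and $D-1$ axes of relative information $1/(D+1)$. All the simulations of Antonazzo et al. have $K=2$ and $D=3$. Their price for the proportion is therefore below $7/6$, however small the minority class.

### 3.2 Three or more clusters

If the operators $J_d$ commute, they can be diagonalized together, and the bound $(5D-1)/(4D)$ remains valid for any $K$. In general they do not commute. Define
$$\kappa(\rho)=\frac{(2-\rho)^2}{4(1-\rho)},\qquad0<\rho<1,$$
which increases from 1 to infinity. For example, $\kappa(0.9)\approx3.0$ and $\kappa(0.99)\approx25.5$.

**Proposition 3 (Three or more clusters).** *Fix $K\ge3$, $D\ge2$, proportions $\pi_1>\dots>\pi_K$, a nonzero $a\in H$ and $\rho\in(0,1)$. Over the admissible means, variances and grids such that $\max_d\|J_d\|\le\rho$,*
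$$\sup\frac{v_{\rm CL}(a)}{v_{\rm ML}(a)}=\kappa(\rho).$$
*In particular, without the restriction on $\|J_d\|$, the price is unbounded for each proportion $\pi_k$.*

Given Proposition 1, the upper bound is the classical Kantorovich argument. The new part is that Gaussian histograms approach it as soon as there are three clusters.

### 3.3 A tiny cluster

The extremal configurations of Proposition 3 use grids in which several cut points are almost useless. One might hope that finer grids or better weights would remove the problem. For $K=2$, the weights $w_d=1/(1-J_d)$ do make (2) equal to (3). With a tiny third cluster, neither remedy works.

**Proposition 4 (Imbalanced clusters).** *Let $K=3$, $D=2$, $\pi_1>\pi_2>\pi_3$ and $\varepsilon>0$. There is an admissible configuration with identity covariance matrices, in which every bin has probability below $\varepsilon$ under every component, such that*
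$$v_{\rm ML}(\pi_3)\le(1+\varepsilon)\,\pi_3(1-\pi_3),\qquad\inf_{w_1,w_2>0}v_w(\pi_3)\ge\pi_3(1-\pi_3)+\frac{\pi_1\pi_2}4 .$$

The clusters lie near three corners of a large square, with the two big ones diagonally opposite. The first histogram counts cluster 1 almost exactly and the second counts cluster 2, so the size of cluster 3 follows by subtraction. If the histograms came from independent samples, this subtraction would have an error of order $\sqrt n$. The composite likelihood assumes that they do, and so it averages a nearly exact answer with noisy ones.

Table 1 evaluates the resulting bound at the three levels of imbalance considered by Antonazzo et al.

**Table 1:** Lower bound on the price given by Proposition 4 as $\varepsilon\to0$, for $\pi_1=0.6$.

| Small proportion $\pi_3$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Price, for any weights | 6.9 | 60.9 | 600.9 |

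### 3.4 Means and variances

The price is defined in the same way for any linear function of $\boldsymbol\psi$. The next result shows that the guarantee of Proposition 2 does not extend to the whole parameter.

**Proposition 5 (Whole parameter).** *In an admissible configuration, the price of every nonconstant linear function of $\boldsymbol\psi$ is at most $\kappa(\max_d\|T_d\|^2)$. Already for $K=2$, and for every $D\ge2$, its supremum over admissible configurations and linear functions of the means and variances is infinite.*

## 4 Estimation strategy

### 4.1 Tilting criterion

The loss can be avoided without storing any cross count. Let
$$\mathcal I(\boldsymbol\psi)=\min_Q\mathrm{KL}(Q\,\|\,P_{\boldsymbol\psi}),$$
where $Q$ ranges over the laws of $(Z,Y_1,\dots,Y_D)$ under which each $Y_d$ has distribution $\boldsymbol m_d/n$. Up to sign and a factor $n$, this is the exponent of the saddlepoint approximation (Goodman 2022).

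### 4.2 Tilted EM algorithm

Algorithm 1 adapts to binned Gaussian mixtures the EM algorithm of Singh et al. (2022) for aggregated hidden Markov models.

**Algorithm 1** Tilted bin-marginal EM

1. Choose an initial parameter, for instance $\hat{\boldsymbol\psi}_{\rm CL}$.
2. Repeat the following two steps.

- **E step.** Set all $c_{kd}=1$. Cycle through $d=1,\dots,D$, computing
$$\lambda_{kd}=\pi_k\prod_{e\ne d}c_{ke},\qquad u_d(b)=\frac{m_{db}/n}{\sum_k\lambda_{kd}p_{kd}(b)},\qquad c_{kd}=\sum_bp_{kd}(b)u_d(b).$$
Let $q_{kd}(b)$ be the limit of $\lambda_{kd}p_{kd}(b)u_d(b)$ over the cycles.

- **M step.** Let $\mathbb E_{kdb}$ denote expectation given $Z=k$ and $Y_d=b$ under the current parameter. Set $\pi_k'=\sum_bq_{kd}(b)$, which does not depend on $d$, and
$$\mu_{kd}'=\frac1{\pi_k'}\sum_bq_{kd}(b)\,\mathbb E_{kdb}X_d,\qquad\sigma_{kd}'^{\,2}=\frac1{\pi_k'}\sum_bq_{kd}(b)\,\mathbb E_{kdb}(X_d-\mu_{kd}')^2 .$$

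A cycle costs $O(K\sum_dR_d)$ operations. The algorithm uses only univariate integrals, and it carries only the $KD$ numbers $c_{kd}$ from one cycle to the next.

**Proposition 6 (Recovery of the loss).** *In an admissible configuration, an estimator that minimizes $n\mathcal I$ up to $o_P(1)$ differs from $\hat{\boldsymbol\psi}_{\rm ML}$ by $o_P(n^{-1/2})$. No iteration of Algorithm 1 increases $\mathcal I$.*

As with other EM algorithms, convergence to the global optimum is not guaranteed.

## 5 Conclusion

We have determined the worst-case price of the bin-marginal composite likelihood for the cluster proportions. With two clusters, fewer than 25% more observations always compensate for its use. With three or more, the loss is unbounded, and it can be large for the tiny clusters that the method is designed to find. This loss comes from the criterion, since the same histograms allow it to be recovered.

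Our results concern a correctly specified model with known $K$. They let $n$ tend to infinity at a fixed configuration, so they do not give the sample size at which the asymptotic variances become accurate. It would be useful to study proportions that decrease with $n$. We also leave open whether, on sufficiently fine grids, the price for $K\ge3$ can be bounded in terms of the proportions alone.

## A Appendix

### Preliminary results

**Proposition A.1** (Kalai et al. 2010; Proposition 11.5 in Valiant 2012). *A linear combination, with nonzero coefficients, of $L$ distinct univariate Gaussian densities has at most $2(L-1)$ real zeros.*

The next two propositions concern one axis, so we drop the index $d$. The mixture has $K\ge1$ distinct components, positive proportions, density $f=\sum_k\pi_k\phi_k$ and distribution function $F$. A dot denotes a directional derivative with respect to its $3K-1$ parameters.

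We have $\dot f=\sum_kP_k\phi_k$, where the polynomials $P_k$ all vanish only for the zero direction. Among the nonzero terms of such a sum, the one with the largest variance, and then the largest mean, dominates at $+\infty$. Hence the $3K-1$ partial derivatives of $F$ are linearly independent real-analytic functions.

The Fisher information of the histogram in a direction is
$$\sum_b\dot p(b)^2/p(b).\tag{4}$$
It vanishes exactly when $\dot F$ vanishes at all cut points. The number $\langle h,Jh\rangle$ is the minimum of (4) over the directions whose component on the proportions is $h$.

**Proposition A.2.** *Suppose that the grid has at least $4K-2$ points.*

*(a) The Fisher information is nonsingular.*

*(b) If the bin probabilities of $K$-component mixtures $f_j$ converge to those of $f$, then their parameters converge to those of $f$, up to labels.*

*Proof.* There are at least $4K-1$ bins. By Proposition A.1, a difference of two $K$-component mixtures cannot take both signs in every bin. This is the zero-counting argument that Antonazzo et al. use for identifiability.

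(a) If (4) vanishes in a nonzero direction, the nonzero analytic function $\dot f$ has integral zero on each bin. It therefore takes both signs in every bin. So does the difference between $f$ and a sufficiently small perturbation of $f$ in that direction, which is impossible.

(b) Any subsequence has a further subsequence along which all parameters converge in the extended real line. The density of a component with a degenerate limit tends to zero almost everywhere. Thus $f_j\to f_\infty$ almost everywhere, where $f_\infty$ is a nonnegative combination of at most $K$ Gaussian densities. If $f_\infty=f$, linear independence gives the required convergence.

Otherwise $f_\infty-f$ is a nonzero analytic function. Its integral on each bin is nonpositive by Fatou's lemma, so $(f-f_\infty)^+$ has positive integral there. By dominated convergence, the integral of $(f-f_j)^+$ on the bin has this positive limit, while that of $f-f_j$ tends to zero. Hence $f_j-f$ eventually takes both signs in every bin, which is impossible. □

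We now allow grids $G$ of any size and write $J(G)$ for the relative information. A grid is *regular* if the $2K$ scores of the means and variances are linearly independent.

**Proposition A.3.**

*(a) At a regular grid, $J$ is continuous in the components and the cut points. If $G$ is regular and $G\subset G'$, then $G'$ is regular and $J(G)\preceq J(G')$. Moreover, $J(G')\to J(G)$ when the added points tend to $+\infty$ or to points of $G$.*

*(b) A regular grid of $R$ points has $\operatorname{rank}J\le R-2K$. For any subspace $E\subset H$, a dense set of grids of $2K+\dim E$ points are regular and make $J$ positive definite on $E$.*

*(c) Split the classes into two groups. Suppose that their conditional mixtures have regular grids, with relative informations $J^{(1)}$ and $J^{(2)}$. Translate the first group and its grid by $-M$, translate the second group and its grid by $M$, and add the cut point $0$. For large $M$, the resulting grid is regular, with or without the point $0$. With that point, as $M\to\infty$,*
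$$J\to1\oplus J^{(1)}\oplus J^{(2)}\quad\text{on}\quad H=H^{(0)}\oplus H^{(1)}\oplus H^{(2)}.$$
*Here $H^{(0)}$ is the line of vectors constant on each group, and $H^{(i)}$ consists of the vectors vanishing outside group $i$.*

*(d) On a fixed grid, $J\to0$ when all components tend to a common Gaussian. If $K=2$, then for any $r\in(0,1)$ and $\varepsilon>0$ one can obtain $J=r$ with unit variances, at least ten cut points, and all $p_k(b)<\varepsilon$.*

*Proof.* (a) At a regular grid, $J$ is a Schur complement of the Fisher information with respect to an invertible block. This gives continuity. By the Cauchy–Schwarz inequality, splitting a bin cannot decrease (4), and a bin contributes at most the integral of $\dot f^2/f$ over it. This function is integrable, so the shrinking or escaping bins contribute nothing in the limit.

(b) The centred functions of the bin form a space of dimension $R$, and the range of $U$ is orthogonal to a subspace of dimension $2K$. This proves the rank bound. Now take the derivatives of $F$ with respect to the means, the variances and a basis of $E$. Since they are linearly independent, the determinant of their values at $2K+\dim E$ points is a nonzero analytic function of those points. Both conclusions hold wherever it is nonzero.

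(c) Evaluate the derivatives of $F$ with respect to the means and variances at the cut points other than $0$. The resulting matrix converges to a block-diagonal matrix with injective blocks, which proves regularity.

With the point $0$, the bin probabilities and their derivatives converge to those of the model in which one observes the group and then the bin in that group's grid. The limiting probabilities are positive, so the Fisher informations and their Schur complements converge. In the limiting model, a vector of $H^{(0)}$ is its own score. The scores within a group are supported on that group and have mean zero there. These three families of scores are mutually orthogonal, which gives the stated limit.

(d) When the components coalesce, $T\to0$, and $J\preceq T^*T$. For the second claim, apply (c) to two single classes of unit variance, and choose $M$ such that $J>r$ for the means $\pm M$. Add cut points until there are at least ten and each bin has probability below $\varepsilon$ under $N(\mu,1)$ for all $|\mu|\le M$. Still $J>r$, by (a). Now move both means towards zero and apply the intermediate value theorem. □

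For fixed proportions, call an operator *attainable* if it is a limit of relative informations of axes satisfying conditions 2 and 3 of Section 2.1. By Proposition A.3, zero is attainable, and so is $J(G)$ for every regular grid $G$.

**Proposition A.4.** *Fix $a\ne0$, and use (1)–(3) to define $v_{\rm CL}$ and $v_{\rm ML}$ whenever $0\preceq J_d\preceq I$ and $\sum_dJ_d\succ0$. Then $v_{\rm CL}$ is continuous and $v_{\rm ML}$ is upper semicontinuous. Consequently, the price at attainable operators is at most the lower limit of the prices of any admissible configurations approximating them.*

*Proof.* Continuity is clear from (2). Let $(h_d)$ be feasible in (3) for $(J_d)$. Adding $(\sum_dJ_d')^{-1}(a-\sum_dJ_d'h_d)$ to every $h_d$ makes it feasible for $(J_d')$, and this correction tends to zero as $J_d'\to J_d$. This proves upper semicontinuity. Since $v_{\rm ML}\ge\|a\|^2>0$, the price is lower semicontinuous. □

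Such approximating configurations exist because, given the proportions, the $D$ axes can be chosen separately.

### Proofs of main text propositions

**Proof of Proposition 1.** Let $N=\sum_dR_d$, and let $\xi\in\{0,1\}^N$ list the indicators of all bins except the last of each axis. Write $x(\boldsymbol\psi)=\mathbb E_{\boldsymbol\psi}\xi$. The sample mean $\hat x$ of $\xi$ is equivalent to $\boldsymbol m$.

At the true parameter $\boldsymbol\psi^*$, let $x^*$ and $\Gamma$ be the mean and covariance of $\xi$, and let $A$ be the Jacobian of $x(\cdot)$. The vector $\xi$ equals zero, and each unit vector, with positive probability. Hence $\Gamma\succ0$. Proposition A.2(a) shows that $A$ is injective.

*Local expansion.* For $(\boldsymbol\psi,\hat x)$ near $(\boldsymbol\psi^*,x^*)$, the implicit function theorem gives a smooth $\eta$ such that $\xi$ has mean $\hat x$ under the law $Q\propto e^{\eta^\top\xi}P_{\boldsymbol\psi}$. Every other law $Q'$ with this mean satisfies
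$$\mathrm{KL}(Q'\|P_{\boldsymbol\psi})=\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|P_{\boldsymbol\psi}).$$
Thus $\mathcal I(\boldsymbol\psi)=\eta^\top\hat x-\log\mathbb E_{\boldsymbol\psi}e^{\eta^\top\xi}$. As a function of $\hat x$, this quantity and its gradient vanish at $x(\boldsymbol\psi)$, and its Hessian is $\mathrm{Cov}_Q(\xi)^{-1}$. For any consistent sequence $\boldsymbol\psi_n$, Taylor's formula gives
$$\mathcal I(\boldsymbol\psi_n)=\tfrac12(\hat x-x(\boldsymbol\psi_n))^\top(\Gamma^{-1}+o_P(1))(\hat x-x(\boldsymbol\psi_n)).\tag{5}$$

A change of measure gives $P_{\boldsymbol\psi}(\boldsymbol m)=e^{-n\mathcal I(\boldsymbol\psi)}Q^{\otimes n}(\boldsymbol m)$. By Fourier inversion, the last factor is the average of $\varphi(t)^n$ over $[-\pi,\pi]^N$, where $\varphi$ is the characteristic function of $\xi-\hat x$ under $Q$.

The $Q$-probabilities of zero and of the unit vectors are bounded below. Hence $|\varphi(t)|\le e^{-c|t|^2}$ on this cube, for a fixed $c>0$. Also $\varphi(s/\sqrt n)^n\to e^{-s^\top\Gamma s/2}$ along any sequence $(\boldsymbol\psi,\hat x)\to(\boldsymbol\psi^*,x^*)$. Dominated convergence yields a constant $C$, the same for all consistent sequences, such that
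$$\ell_m(\boldsymbol\psi_n)=-n\mathcal I(\boldsymbol\psi_n)-\tfrac N2\log n+C+o_P(1).\tag{6}$$

*Consistency.* Put $\mathcal I_d(\boldsymbol\psi)=\mathrm{KL}(\boldsymbol m_d/n\,\|\,p_d)$. Maximizing $\tilde\ell_w$ means minimizing $\sum_dw_d\mathcal I_d$. For every $\boldsymbol\psi$ and $d$,
$$\mathcal I(\boldsymbol\psi)\ge\mathcal I_d(\boldsymbol\psi),\qquad\ell_m(\boldsymbol\psi)\le\log P_{\boldsymbol\psi}(\boldsymbol m_d)\le-n\mathcal I_d(\boldsymbol\psi).$$
At $\boldsymbol\psi^*$, the three criteria $-\ell_m/n$, $\mathcal I$ and $\sum_dw_d\mathcal I_d$ tend to zero in probability, by (5) and (6). Thus an approximate minimizer $\hat{\boldsymbol\psi}$ of any of them satisfies $\mathcal I_d(\hat{\boldsymbol\psi})\to0$ for all $d$. Pinsker's inequality and Proposition A.2(b) give consistency on each axis up to labels. The strict ordering of the true proportions fixes the labels.

*Linearization.* Let
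$$\bar{\boldsymbol\psi}=\boldsymbol\psi^*+(A^\top\Gamma^{-1}A)^{-1}A^\top\Gamma^{-1}(\hat x-x^*).$$
Let $\hat{\boldsymbol\psi}$ be either $\hat{\boldsymbol\psi}_{\rm ML}$ or a minimizer of $n\mathcal I$ up to $o_P(1)$. By (5) and (6),
$$n\mathcal I(\hat{\boldsymbol\psi})\le n\mathcal I(\bar{\boldsymbol\psi})+o_P(1)=O_P(1).$$
Since $A$ is injective, (5) gives $\hat{\boldsymbol\psi}-\boldsymbol\psi^*=O_P(n^{-1/2})$. Then (5) and Pythagoras' theorem give
$$n\mathcal I(\hat{\boldsymbol\psi})-n\mathcal I(\bar{\boldsymbol\psi})=\tfrac n2\big|\Gamma^{-1/2}A(\hat{\boldsymbol\psi}-\bar{\boldsymbol\psi})\big|^2+o_P(1).$$
Hence
$$\hat{\boldsymbol\psi}=\bar{\boldsymbol\psi}+o_P(n^{-1/2}).\tag{7}$$

Expansion (5), applied to one axis, also covers $\mathcal I_d$. The same argument therefore applies to $\hat{\boldsymbol\psi}_w$, with $\Gamma^{-1}$ replaced by the block-diagonal matrix with blocks $w_d\Gamma_{dd}^{-1}$. Asymptotic normality follows from the central limit theorem.

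Equations (5) and (6) also show that the model for $\boldsymbol m$ is locally asymptotically normal with information $A^\top\Gamma^{-1}A$. By the convolution theorem (Hájek 1970), the inverse of this matrix bounds from below the asymptotic covariance of every regular estimator.

*Variances.* Consider a linear function of $\boldsymbol\psi$. For each estimator, its error is to first order the sample mean of a function $\sum_dg_d(Y_d)$, with $g_d\in\mathcal L_d$. The derivative of $\mathbb E_{\boldsymbol\psi}\sum_dg_d(Y_d)$ at $\boldsymbol\psi^*$ equals that of the linear function. In terms of scores, this constraint reads
$$\sum_dT_d^*g_d=a,\qquad\operatorname{proj}_{\mathcal N_d}g_d=\nu_d\quad(d=1,\dots,D),\tag{8}$$
where $a\in H$ and $\nu_d\in\mathcal N_d$ represent the derivatives with respect to $\boldsymbol\pi$ and $\boldsymbol\theta_d$. Conditioning on $Z$ gives
$$\operatorname{Var}\sum_dg_d(Y_d)=\|a\|^2+\sum_d\big(\|g_d\|^2-\|T_d^*g_d\|^2\big).\tag{9}$$
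By the Gauss–Markov theorem applied to the linearizations above, ML minimizes (9) subject to (8). The composite estimator minimizes $\sum_d\|g_d\|^2/w_d$ under the same constraints.

For a function of the proportions, $\nu_d=0$. Write $g_d=U_dh_d+e_d$, with $e_d$ orthogonal to both $\mathcal N_d$ and the range of $U_d$. Then $T_d^*e_d=0$, so a nonzero $e_d$ leaves (8) unchanged and increases both objectives. Thus $e_d=0$, and
$$T_d^*g_d=J_dh_d,\qquad\|g_d\|^2=\langle h_d,J_dh_d\rangle .$$
Expression (9) becomes (1). With a Lagrange multiplier $h$, the minimizers are $h_d=w_dh$ for the composite estimator and $h_d=(I-J_d)^{-1}h$ for ML. Substitution gives the stated formulas. □

**Proof of Proposition 2.** By homogeneity, identify $H$ with $\mathbb R$ and take $a=1$. The variances for $\pi_2$ are obtained on multiplying by $\pi_1\pi_2$. Write $J_d=r_d$, with $r_1$ the largest, and let $s=\sum_dr_d$.

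The composite estimator has $h_d=1/s$. Any feasible point of (3) has the form $h_d=(1+t_d)/s$, with $\sum_dr_dt_d=0$. Using this constraint in the second line,
$$\begin{aligned}s^2\big(v_{\rm CL}-\mathcal V(h_1,\dots,h_D)\big)&=-\sum_dr_d(1-r_d)(2t_d+t_d^2)\\&=\sum_dr_d\big[-2(r_1-r_d)t_d-(1-r_d)t_d^2\big]\\&\le\sum_dr_d\frac{(r_1-r_d)^2}{1-r_d}\\&\le r_1\sum_{d\ge2}r_d(r_1-r_d).\end{aligned}$$
The last step uses $0\le r_1-r_d\le r_1(1-r_d)$.

Put $y=(s-r_1)/s$. By the Cauchy–Schwarz inequality,
$$\frac1{s^2}\sum_{d\ge2}r_d(r_1-r_d)\le y(1-y)-\frac{y^2}{D-1}\le\frac{D-1}{4D}.$$
This proves the first claim. Since $v_{\rm ML}\ge1$, the price is at most $(5D-1)/(4D)$.

Conversely, $r_1=1$ and $r_2=\dots=r_D=1/(D+1)$ are attainable, by Proposition A.3(c) and (d). The choice $h_1=1$ and $h_d=0$ for $d\ge2$ gives $v_{\rm ML}=1$. As $s=2D/(D+1)$,
$$v_{\rm CL}=1+\frac1{s^2}\,\frac{(D-1)D}{(D+1)^2}=1+\frac{D-1}{4D}.$$
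Proposition A.4 concludes the proof. □

**Proof of Proposition 3.** *Upper bound.* Let $W$ be self-adjoint with spectrum in $[1-\rho,1]$. The Kantorovich inequality states that
$$\langle y,Wy\rangle\langle y,W^{-1}y\rangle\le\kappa(\rho)\|y\|^4\quad\text{for all }y.$$
Let $y_0$ be the point of smallest norm in an affine space, and let $y$ be any point of that space. Then
$$\|y_0\|^4=\langle y_0,y\rangle^2\le\langle y,Wy\rangle\langle y_0,W^{-1}y_0\rangle .$$
Combining the two inequalities gives
$$\langle y_0,Wy_0\rangle\le\kappa(\rho)\langle y,Wy\rangle.\tag{10}$$
Apply (10) to $W=\bigoplus_d(I-J_d)$ and to the vectors $y=(J_d^{1/2}h_d)_d$ with $\sum_dJ_dh_d=a$. Here $\mathcal V=\|a\|^2+\langle y,Wy\rangle$, and $y_0$ corresponds to CL. Hence $v_{\rm CL}\le\kappa(\rho)v_{\rm ML}$.

For the lower bound, fix $r\in(0,\rho)$. We write $uu^*$ for the operator $h\mapsto\langle u,h\rangle u$.

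*Step 1: an axis of rank one.* Apply Proposition A.3(c) to the groups $\{1\}$ and $\{2,\dots,K\}$, with regular grids of $2$ and $2K-2$ points. These grids exist by Proposition A.3(b). For large $M$, the merged grid has $2K+1$ points and $\|J\|>\rho$. Without the point $0$, it is regular and has $J=0$, by the rank bound.

Slide the point $0$ towards a neighbouring cut point. By Proposition A.3(a), we obtain a regular grid $G$ of $2K+1$ points with $r<\|J(G)\|<\rho$. The components remain fixed from now on.

*Step 2: an axis with a one-dimensional kernel.* Add $K-3$ points far to the right. This is where $K\ge3$ is used. We obtain a grid $G^+\supseteq G$ of $3K-2$ points whose operator $J^+$ has norm below $\rho$.

By Proposition A.3(b), an arbitrarily small displacement of all these points makes $J^+$ positive definite on $a^\perp$. Regularity and the strict norm inequalities are preserved. Since $\operatorname{rank}J^+\le K-2$, the kernel of $J^+$ is spanned by a unit vector $z$ with $\langle a,z\rangle\ne0$.

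Write $J(G)=r_0uu^*$, with $\|u\|=1$ and $r<r_0<\rho$. From $J(G)\preceq J^+$ we get $u\perp z$. Let $W_\infty$ be the pseudo-inverse of $J^+$, and put
$$\omega=\langle u,W_\infty u\rangle=\sup_h\big\{2\langle u,h\rangle-\langle h,J^+h\rangle\big\}.$$
Since $r_0uu^*\preceq J^+\prec I$, we have $1<\omega\le1/r_0$. Thus $c=\omega+1/r_0$ satisfies $2<c\le2/r_0$.

*Step 3: perturbing both axes.* Add the points $\tau+1,\dots,\tau+K$ to $G^+$, for large $\tau$, and call the resulting operator $S_\tau$. The grid now has $4K-2$ points, so $S_\tau\succ0$. Moreover, $S_\tau\succeq J^+$ and $S_\tau\to J^+$ as $\tau\to\infty$. It follows that $\langle u,S_\tau^{-1}u\rangle\le\omega$. Separating the smallest eigenvalue $\epsilon_\tau$ of $S_\tau$, we also have
$$S_\tau^{-1}=\epsilon_\tau^{-1}z_\tau z_\tau^*+W_\tau,\qquad\epsilon_\tau\to0,\quad z_\tau\to z,\quad W_\tau\to W_\infty .\tag{11}$$

By Proposition A.3(b) with $E=\mathbb Rz$, there are grids of $2K+1$ points converging to $G$ whose operators $r_ju_ju_j^*$ satisfy
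$$\|u_j\|=1,\qquad\langle u_j,z\rangle\ne0,\qquad r_j\to r_0,\qquad u_j\to u .$$
For fixed $j$, the continuous function $\tau\mapsto\langle u_j,S_\tau^{-1}u_j\rangle$ tends to infinity, by (11). For fixed $\tau$, its limit in $j$ is at most $\omega$. After passing to a subsequence, the intermediate value theorem gives $\tau_j\to\infty$ such that
$$\langle u_j,S_{\tau_j}^{-1}u_j\rangle=\omega+c .$$
By (11), $\epsilon_{\tau_j}^{-1}\langle u_j,z_{\tau_j}\rangle^2\to c$. Put $\alpha_j=\langle a,S_{\tau_j}^{-1}a\rangle$ and $\beta_j=\langle a,S_{\tau_j}^{-1}u_j\rangle$. Since $\langle a,z\rangle\ne0$, another use of (11) gives
$$\alpha_j\to\infty,\qquad\beta_j^2/\alpha_j\to c.\tag{12}$$

*Step 4: the price.* Take $J_1=r_ju_ju_j^*$, $J_2=S_{\tau_j}$ and $J_d=0$ for $d>2$. These operators are attainable and, for large $j$, have norms strictly below $\rho$.

The feasible points of (3) are those with $J_1h_1=\gamma u_j$ and $J_2h_2=a-\gamma u_j$ for some $\gamma\in\mathbb R$. With $L_j=1/r_j+\omega+c$, which tends to $2c$, we find
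$$\sum_d\langle h_d,J_dh_d\rangle=\alpha_j-2\gamma\beta_j+L_j\gamma^2,$$
$$\mathcal V=\alpha_j-2\gamma\big(\beta_j-\langle a,u_j\rangle\big)+(L_j-2)\gamma^2 .$$
CL minimizes the first expression, so it takes $\gamma=\beta_j/L_j$. ML minimizes the second. By (12),
$$\frac{v_{\rm CL}}{\alpha_j}\to\frac{c-1}{2c},\qquad\frac{v_{\rm ML}}{\alpha_j}\to\frac{c-2}{2(c-1)}.$$
The price therefore tends to
$$\frac{(c-1)^2}{c(c-2)}=\kappa(2/c)\ge\kappa(r).$$
Apply Proposition A.4 and let $r\uparrow\rho$. □

**Proof of Proposition 4.** Let $a=\mathbf 1_3-\pi_3$. Define two unit vectors of $H$ by
$$e_1=\alpha_1\Big(\frac{\mathbf 1_3}{\pi_3}-\frac{\mathbf 1_2}{\pi_2}\Big),\qquad e_2=\alpha_2\Big(\frac{\mathbf 1_3}{\pi_3}-\frac{\mathbf 1_1}{\pi_1}\Big),$$
where $\alpha_1=(1/\pi_3+1/\pi_2)^{-1/2}$ and $\alpha_2=(1/\pi_3+1/\pi_1)^{-1/2}$. Then $\langle a,e_d\rangle=\alpha_d$ and $\alpha_2^2>\alpha_1^2>\pi_3/2$.

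Put $c=\langle e_1,e_2\rangle=\alpha_1\alpha_2/\pi_3$ and $s^2=1-c^2$. Since $(\pi_1+\pi_3)(\pi_2+\pi_3)=\pi_1\pi_2+\pi_3$, we have
$$c^2/s^2=\pi_1\pi_2/\pi_3 .$$
Choose $r\in(0,1)$ such that $r/(1-r)=s^2/4$.

On axis 1, separate $\{1\}$ from $\{2,3\}$ as in Proposition A.3(c). On axis 2, separate $\{2\}$ from $\{1,3\}$. Give each pair the components and grid of Proposition A.3(d), with relative information $r$. Give each single class unit variance and a regular grid whose bins have probability below $\varepsilon$. For large $M$, the configuration is admissible and all $p_{kd}(b)$ are below $\varepsilon$. As $M\to\infty$, the relative informations tend to
$$J_d=I-(1-r)e_de_d^*,\qquad d=1,2.$$

We compute the variances at this limit. The lines $e_1^\perp$ and $e_2^\perp$ span $H$, and $J_d$ is the identity on $e_d^\perp$. Writing $a=h_1+h_2$ with $h_d\perp e_d$ gives
$$v_{\rm ML}=\|a\|^2=\pi_3(1-\pi_3).$$

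For the composite estimator, normalize $w_1+w_2=1$. The operator $E=w_1e_1e_1^*+w_2e_2e_2^*$ has trace 1 and determinant $w_1w_2s^2$. Since $H$ has dimension two, $S=w_1J_1+w_2J_2=I-(1-r)E$ satisfies
$$S^{-1}=\frac{rI+(1-r)E}{\det S},\qquad\det S=r+(1-r)^2w_1w_2s^2\le2r .$$
The number $\langle e_d,(rI+(1-r)E)a\rangle$ is a convex combination of $\alpha_d$ and $c\,\alpha_{3-d}$, so it is at least $c\,\alpha_1$. Using $J_d-J_d^2=r(1-r)e_de_d^*$ and $w_1^2+w_2^2\ge1/2$, we obtain
$$v_w-\|a\|^2=r(1-r)\sum_dw_d^2\langle e_d,S^{-1}a\rangle^2\ge\frac{1-r}{8r}\,c^2\alpha_1^2=\frac{\pi_1\pi_2\,\alpha_1^2}{2\pi_3}>\frac{\pi_1\pi_2}4 .$$

Because $S\succeq rI$, the convergence of $v_w$ as $M\to\infty$ is uniform in the weights. Together with the upper semicontinuity of $v_{\rm ML}$, this gives both inequalities for large $M$. □

**Proof of Proposition 5.** For the upper bound, apply (10) to the affine space (8), with $W=\bigoplus_d(I-T_dT_d^*)$, and use (9).

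For the second claim, take $K=2$, means $\pm M$, unit variances and the cut points
$$-M-1,\quad-M+1,\quad0,\quad M-1,\quad M,\quad M+1.$$
Fix $\varepsilon>0$. For large $M$ we have $J>1/2$, by Proposition A.3(c), and the third cut point alone gives $\|T\|^2>1-\varepsilon$.

After a small displacement, the first four points form a regular grid, whose relative information is zero. Translate the last two points to $+\infty$. Then $J$ tends continuously to zero, while $q=\|T\|^2$ stays in $(1-\varepsilon,1)$. At some position, $J=q/2$.

Use this axis as axes 1 and 2, and choose the others arbitrarily subject to admissibility. Let $u$ be a unit vector of $H$ and put $\nu=Tu-Uu\in\mathcal N$. Then $\|\nu\|^2=q/2$ and $T^*\nu=(q/2)u$. Consider the linear function of the means and variances for which (8) has $a=0$, $\nu_1=\nu$, $\nu_2=-\nu$ and all other $\nu_d=0$.

The solution of smallest norm is $g_d=\nu_d$, so the composite variance is $q(1-q/2)$, by (9). The choice $g_1=Tu$, $g_2=-Tu$ and $g_d=0$ otherwise is also feasible, with variance $2q(1-q)$. The price is therefore at least
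$$\frac{2-q}{4(1-q)}>\frac1{4\varepsilon}.\qquad\square$$

**Proof of Proposition 6.** The first claim follows from (7).

The E step is iterative proportional fitting, applied to the laws
$$Q(k,b_1,\dots,b_D)=\pi_k\prod_dp_{kd}(b_d)u_d(b_d).$$
On a finite set, this procedure converges to the Kullback–Leibler projection of its starting law whenever a law with the prescribed margins is dominated by that starting law (Csiszár 1975, Theorem 3.2). This condition holds because $P_{\boldsymbol\psi}$ is positive. Thus the limit $Q$ attains $\mathcal I(\boldsymbol\psi)$, and $q_{kd}(b)=Q(Z=k,Y_d=b)$.

Extend $Q$ to a law $\bar Q$ of $(Z,X)$, using the conditional law of $X$ given $(Z,Y)$ under $\boldsymbol\psi$. The M step computes the class frequencies and the within-class means and variances of $\bar Q$. Its output $\boldsymbol\psi'$ therefore minimizes $\mathrm{KL}(\bar Q\|P_{\boldsymbol\psi'})$. Since binning cannot increase a divergence,
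$$\mathcal I(\boldsymbol\psi')\le\mathrm{KL}(\bar Q\|P_{\boldsymbol\psi'})\le\mathrm{KL}(\bar Q\|P_{\boldsymbol\psi})=\mathcal I(\boldsymbol\psi).\qquad\square$$
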